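# A Short Proof of the Relationships Between Eight Formulations for the Generalized Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feremans, Labbé and Laporte compared the linear relaxations of eight formulations for the *Generalized Minimum Spanning Tree Problem*. They showed that four of the polytopes coincide and lie inside the other four, strictly on some instances. This note gives a shorter, self-contained proof of their comparison. It uses no flow feasibility theorem, no duality and no auxiliary network. The edge variables are oriented once for each choice of root cluster, and the required flows are obtained by subtracting one orientation from another.

**Keywords:** generalized spanning trees, linear relaxations, polytopes, fractional orientations.

## 1 Introduction

This note simplifies the proof of the main result of Feremans, Labbé and Laporte [2] on the *Generalized Minimum Spanning Tree Problem* (GMSTP). An instance is a graph $G=(V,E)$ on $n$ vertices, partitioned into nonempty *clusters* $V_k$ $(k\in K=\{1,\dots,|K|\})$, with $|K|\ge 2$ and no edge inside a cluster. Given edge costs, one seeks a cheapest tree that meets every cluster exactly once. Myung, Lee and Tcha [9] established $NP$-hardness and gave four formulations. Feremans et al. added four more and compared the polytopes $\mathcal P$ of the eight linear relaxations, whose definitions are recalled below.

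**Theorem.** *On every instance,*

$$\mathcal P_{ucsub}=\mathcal P_{dcsub}=\mathcal P_{fcut}=\mathcal P_{mflow}\ \subseteq\ \mathcal P_{dsub}=\mathcal P_{dcut}\cap\mathcal P_{usub},\qquad \mathcal P_{usub}\subseteq\mathcal P_{ucut}.$$

*Each of the two inclusions is strict on some instance. Neither of $\mathcal P_{dcut}$ and $\mathcal P_{usub}$ contains the other in general.*

The proof in [2], the simplest earlier one that I know, establishes the equalities pair by pair and calls twice on Gale's flow feasibility theorem [3]. One call eliminates the flow variables. The other, following Magnanti and Wolsey [7], orients the edge variables through a network on $V\cup E$. The proof below has a single existence step, proved in a few lines. The flows are then given by a formula, and one cycle of four inclusions yields the equality of the four strongest polytopes.

The ingredients are classical, and only their combination for this theorem is offered as new. Lemma 1 is the fractional form of Hakimi's orientation theorem [6], and its proof is a load balancing argument of the kind used by Hajek [5]. One orientation per root appears in Martin's formulation of the spanning tree polytope [8]. Goemans and Myung [4] proved analogous equivalences for Steiner trees, where the root can be moved by reversing a flow. Here that operation is read backwards, recovering the flow from the two orientations. The related fact that orientations with equal indegrees differ by cycles is standard (see [1, Lemma 1]).

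Section 2 fixes the notation and Section 3 proves two lemmas. Section 4 treats the four strongest formulations and Section 5 the other four. Section 6 summarizes the comparison.

## 2 Notations

Let $A$ contain the arcs $(i,j)$ and $(j,i)$ for each edge $\{i,j\}$. For $S\subseteq V$, write $E(S)$ and $\delta(S)$ for the edges with two ends and one end in $S$, respectively. Write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$. For any vector $z$, put $z(T)=\sum_{t\in T}z_t$.

All formulations are stated in relaxed form, with $x\in[0,1]^E$, $y\in[0,1]^V$ and $w\in[0,1]^A$. The polytope $\mathcal P_F$ is the projection on $(x,y)$ of the feasible set of formulation $F$. Put $d_w(i)=w(\delta^-(\{i\}))$. The following constraints recur:

$$
\begin{aligned}
&y(V_k)=1 &&(k\in K), &&(1)\\
&x(E)=|K|-1, && &&(2)\\
&w_{ij}+w_{ji}=x_{ij} &&(\{i,j\}\in E), &&(3)\\
&w(\delta^-(V_1))=0,\quad w(\delta^-(V_k))\le 1 &&(k\ne 1), &&(4)\\
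&d_w(i)=y_i &&(i\notin V_1). &&(5)
\end{aligned}
$$

A vector $w\ge0$ satisfying (3) is an *orientation* of $x$. It satisfies $w\le 1$ automatically, since $x\le1$. Sorting the arcs with head in $S$ by the position of their tail gives

$$d_w(S)=x(E(S))+w(\delta^-(S))\qquad(S\subseteq V).\tag{6}$$

Let $y^k$ be the vector $y$ with its entries on $V_k$ replaced by zero. Under (1), $y^k(V)=|K|-1$. An orientation is *rooted at $V_k$* if $d_w=y^k$.

## 3 Two lemmas on orientations

The first lemma is the only existence statement needed.

**Lemma 1.** *Let $x\ge0$ and $b\in\mathbb R^V$ satisfy $x(E)=b(V)$ and $x(E(S))\le b(S)$ for all $S\subseteq V$. Then $x$ has an orientation $w$ with $d_w=b$.*

**Proof.** The orientations of $x$ form a nonempty compact set. Choose one minimizing $\sum_i e_i^2$, where $e=d_w-b$, and let $S=\{i:e_i>0\}$. Suppose that $w_{ji}>0$ with $j\notin S$ and $i\in S$. Moving a small $\varepsilon>0$ from $w_{ji}$ to $w_{ij}$ changes the sum by $2\varepsilon(e_j-e_i+\varepsilon)<0$, which is impossible. Hence $w(\delta^-(S))=0$, and (6) gives $e(S)=x(E(S))-b(S)\le0$. So $S$ is empty, that is, $e\le0$. Since $e(V)=x(E)-b(V)=0$, we get $e=0$. ∎

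The second lemma is a degree count that serves for all the directed formulations.

**Lemma 2.** *Let $y\ge0$ satisfy (1), and let $w$ be an orientation of $x$ with $d_w(i)\ge y_i$ for all $i\notin V_1$. Then each of (2) and (4) is equivalent to $w$ being rooted at $V_1$.*

**Proof.** We have $x(E)=d_w(V)$, and $w(\delta^-(V_k))=d_w(V_k)$ because clusters contain no edges. So $d_w=y^1$ implies both (2) and (4). Conversely, either of them gives $d_w(V)\le|K|-1=y^1(V)$, and $d_w\ge y^1$ then forces $d_w=y^1$. ∎

## 4 Four equivalent formulations

These formulations use the constraints

$$
\begin{aligned}
&x(E(S))\le y(S)-1 &&(S\subseteq V,\ S\text{ contains a cluster}), &&(7)\\
&f^k(\delta^+(\{i\}))-f^k(\delta^-(\{i\}))=\begin{cases}y_i& i\in V_1\\ -y_i& i\in V_k\\ 0&\text{otherwise}\end{cases} &&(i\in V,\ k\ne1), &&(8)\\
&0\le f^k_{ij}\le w_{ij} &&((i,j)\in A,\ k\ne1), &&(9)\\
&w(\delta^-(S))\ge y(S\cap V_k)-y(S\cap V_1) &&(\emptyset\ne S\subsetneq V,\ k\ne1). &&(10)
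\end{aligned}
$$

- ***Undirected cluster subpacking (ucsub):*** (1), (2), (7).
- ***Directed cluster subpacking (dcsub):*** (1), (2), (3), (5), (7).
- ***Multiflow (mflow):*** (1), (3), (4), (8), (9).
- ***Flow cut (fcut):*** (1), (3), (4), (10).

In [2], constraint (7) is imposed only for $2\le|S|\le n-1$. This makes no difference, since (1) and (2) imply it for $|S|=1$ and for $S=V$.

**Proposition 3.** $\mathcal P_{ucsub}\subseteq\mathcal P_{mflow}\subseteq\mathcal P_{fcut}\subseteq\mathcal P_{dcsub}\subseteq\mathcal P_{ucsub}$.

**Proof.**

a) $\mathcal P_{ucsub}\subseteq\mathcal P_{mflow}$. For every $S\subseteq V$ and $k\in K$, constraints (7) and (1) give

$$x(E(S))\le x(E(S\cup V_k))\le y(S\cup V_k)-1=y^k(S).\tag{11}$$

Also $x(E)=y^k(V)$ by (2). Lemma 1 therefore provides, for each $k$, an orientation $w^k$ of $x$ rooted at $V_k$. Take

$$w=w^1,\qquad f^k_{ij}=\max\{0,\ w^1_{ij}-w^k_{ij}\}.$$

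Then (9) is immediate and (4) holds by Lemma 2. Since $w^1$ and $w^k$ orient the same $x$, their difference changes sign when an arc is reversed. Thus $f^k_{ij}-f^k_{ji}=w^k_{ji}-w^1_{ji}$. Summing over the neighbors $j$ of $i$, the net outflow at $i$ is

$$d_{w^k}(i)-d_{w^1}(i)=y^k_i-y^1_i,$$

which is the right-hand side of (8).

b) $\mathcal P_{mflow}\subseteq\mathcal P_{fcut}$. Summing (8) over $i\in S$ and using (9) gives

$$y(S\cap V_k)-y(S\cap V_1)=f^k(\delta^-(S))-f^k(\delta^+(S))\le w(\delta^-(S)).$$

c) $\mathcal P_{fcut}\subseteq\mathcal P_{dcsub}$. On singletons, (10) gives $d_w(i)\ge y_i$ for $i\notin V_1$. By (4) and Lemma 2, constraint (2) holds and $w$ is rooted at $V_1$, so (5) holds as well. If $V_k\subseteq S\subsetneq V$, then (6) gives

$$y(S)-x(E(S))=y(S\cap V_1)+w(\delta^-(S))\ge y(S\cap V_k)=1,$$

where the inequality is trivial for $k=1$ and is (10) otherwise. This proves (7).

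d) $\mathcal P_{dcsub}\subseteq\mathcal P_{ucsub}$. Every constraint of *ucsub* belongs to *dcsub*. ∎

## 5 Four weaker formulations

The remaining formulations use the constraints

$$
\begin{aligned}
&x(\delta(S))\ge y_i+y_j-1 &&(i\in S\subsetneq V,\ j\notin S), &&(12)\\
&x(E(S))\le y(S\setminus\{i\}) &&(i\in S\subseteq V), &&(13)\\
&w(\delta^-(S))\ge y_i &&(i\in S\subseteq V\setminus V_1), &&(14)\\
&w_{ij}\le y_i &&((i,j)\in A,\ i\in V_1). &&(15)
\end{aligned}
$$

- ***Undirected cutset (ucut):*** (1), (2), (12).
- ***Undirected subpacking (usub):*** (1), (2), (13).
- ***Directed cutset (dcut):*** (1), (2), (3), (14), (15).
- ***Directed subpacking (dsub):*** (1), (2), (3), (5), (13).

As with (7), the cases $|S|=1$ and $S=V$ of (13) follow from (1) and (2). Myung et al. write *dcut* with (4) in place of (2). The two versions agree by Lemma 2, whose hypothesis is (14) on singletons.

**Proposition 4.** $\mathcal P_{dcsub}\subseteq\mathcal P_{dsub}=\mathcal P_{dcut}\cap\mathcal P_{usub}$ *and* $\mathcal P_{usub}\subseteq\mathcal P_{ucut}$.

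**Proof.**

a) $\mathcal P_{dcsub}\subseteq\mathcal P_{dsub}$. Inequality (11), for the cluster $V_k$ containing $i$, implies (13).

b) $\mathcal P_{dsub}\subseteq\mathcal P_{dcut}\cap\mathcal P_{usub}$. Only (14) and (15) need checking. For $i\in S\subseteq V\setminus V_1$, relations (5), (6) and (13) give $w(\delta^-(S))=y(S)-x(E(S))\ge y_i$. Applying (13) to $S=\{i,j\}$ with $j$ removed gives $w_{ij}\le x_{ij}\le y_i$.

c) $\mathcal P_{dcut}\cap\mathcal P_{usub}\subseteq\mathcal P_{dsub}$. By Lemma 2, the orientation supplied by *dcut* is rooted at $V_1$, so it satisfies (5).

d) $\mathcal P_{usub}\subseteq\mathcal P_{ucut}$ (an inclusion due to Myung et al. [9]). Apply (13) to $S$ and to $V\setminus S$:

$$x(\delta(S))=x(E)-x(E(S))-x(E(V\setminus S))\ge(|K|-1)-(|K|-y_i-y_j)=y_i+y_j-1.\qquad∎$$

Four small examples complete the comparison.

**Proposition 5.** *Each of the sets $\mathcal P_{dsub}\setminus\mathcal P_{ucsub}$, $\mathcal P_{usub}\setminus\mathcal P_{dcut}$, $\mathcal P_{ucut}\setminus\mathcal P_{usub}$ and $\mathcal P_{dcut}\setminus\mathcal P_{ucut}$ is nonempty on some instance with four vertices.*

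**Proof.** All edges between different clusters are present, and unlisted variables are zero. Each example satisfies (1) and (2).

In a)–c), take $V_1=\{1,2\}$, $V_2=\{3,4\}$ and $y_i=\frac12$ for all $i$. In a) and b), the support of $x$ is a forest with edges of value $\frac12$. Hence $x(E(S))\le\frac12(|S|-1)$ for nonempty $S$, which is (13).

a) Let $x_{13}=x_{14}=\frac12$. The orientation $w_{13}=w_{14}=\frac12$ satisfies (5), so the point is in $\mathcal P_{dsub}$. It violates (7) for $S=\{1,3,4\}$.

b) Let $x_{13}=x_{23}=\frac12$. The point is in $\mathcal P_{usub}$. Every orientation violates (14) for $S=\{4\}$.

c) Let $x_{13}=1$. All right-hand sides of (12) are zero, so the point is in $\mathcal P_{ucut}$. It violates (13) for $S=\{1,3\}$.

d) Take $V_1=\{1,2\}$, $V_2=\{3\}$, $V_3=\{4\}$ and $y=(\frac12,\frac12,1,1)$. Let $w_{13}=w_{14}=w_{34}=w_{43}=\frac12$ and define $x$ by (3). Constraint (15) holds, and $w(\delta^-(S))=1$ for $S=\{3\}$, $\{4\}$ and $\{3,4\}$, so the point is in $\mathcal P_{dcut}$. It violates (12) for $S=\{2\}$ and $j=3$. ∎

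Since $\mathcal P_{usub}\subseteq\mathcal P_{ucut}$, example d) also lies in $\mathcal P_{dcut}\setminus\mathcal P_{usub}$. Propositions 3, 4 and 5 thus prove the theorem.

## 6 Conclusion

The comparison of Feremans et al. follows from identity (6), the existence of an orientation rooted at each cluster, and the fact that the difference of two such orientations is a flow between their roots. In the diagram below, each arrow is an inclusion that holds on every instance and is strict on some instance. By Proposition 5, the only inclusions valid on all instances are those implied by the diagram.

$$
\begin{array}{ccccccc}
\mathcal P_{ucsub}=\mathcal P_{dcsub}=\mathcal P_{fcut}=\mathcal P_{mflow}&\longrightarrow&\mathcal P_{dsub}&\longrightarrow&\mathcal P_{usub}&\longrightarrow&\mathcal P_{ucut}\\
&&\downarrow&&&&\\
&&\mathcal P_{dcut}&&&&
\end{array}
$$

## References

[1] G. Borradaile, J. Iglesias, T. Migler, A. Ochoa, G. Wilfong, L. Zhang, *Egalitarian Graph Orientations*, arXiv:1212.2178.

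[2] C. Feremans, M. Labbé, G. Laporte, *A Comparative Analysis of Several Formulations for the Generalized Minimum Spanning Tree Problem*, Report CRT-2000-40, Montréal (2000); Networks 39 (2002), pp. 29–34.

[3] D. Gale, *A Theorem on Flows in Networks*, Pacific Journal of Mathematics 7 (1957), pp. 1073–1082.

[4] M.X. Goemans, Y.S. Myung, *A Catalog of Steiner Tree Formulations*, Networks 23 (1993), pp. 19–28.

[5] B. Hajek, *Performance of Global Load Balancing by Local Adjustment*, IEEE Transactions on Information Theory 36 (1990), pp. 1398–1414.

[6] S.L. Hakimi, *On the Degrees of the Vertices of a Directed Graph*, Journal of the Franklin Institute 279 (1965), pp. 290–308.

[7] T.L. Magnanti, L.A. Wolsey, *Optimal Trees*, Handbooks in Operations Research and Management Science, Vol. 7, Elsevier, Amsterdam (1995), pp. 503–615.

[8] R.K. Martin, *Using Separation Algorithms to Generate Mixed Integer Model Reformulations*, Operations Research Letters 10 (1991), pp. 119–128.

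[9] Y.S. Myung, C.H. Lee, D.W. Tcha, *On the Generalized Minimum Spanning Tree Problem*, Networks 26 (1995), pp. 231–241.
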